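# The Expected Running Time of Ontology Repair via Uniform Axiom Weakening

Claude

*Autonomous unpublished manuscript*

## Abstract

Axiom weakening repairs an inconsistent ontology by repeatedly replacing an axiom with a random weakening of it. One step costs no more than standard reasoning, and the procedure is known to stop with probability one. We determine how long it runs, for ALC ontologies in negation normal form, uniformly drawn weakenings, and either of the two original rules for selecting axioms. The number of iterations always has finite expectation and an exponentially decaying tail. For ontologies of size $n$ with axioms of size at most $s$, where $s$ lies between a fixed constant and $n$, the worst-case expectation is $2^{\Theta(ns)}$. It is therefore $2^{\Theta(n^2)}$ when axiom size is unrestricted. The lower bound holds already in EL⊥, with probability arbitrarily close to one, and the expected size of the returned repair has the same worst-case order. Finally, a small change in how weakenings are drawn keeps the same possible repairs and makes the expected number of iterations polynomial.

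## Introduction

Deleting axioms from an inconsistent ontology restores consistency, but it also discards whatever was right in those axioms. Troquard et al. (2018) proposed to weaken them instead. Their algorithm selects an axiom, replaces it with a random weakening supplied by a pair of refinement operators, and continues until the ontology is consistent. They proved that recognising a single refinement is no harder than subsumption.

The cost of a whole repair also depends on the number of steps. A weakening can be longer than the axiom it replaces, and there are infinite runs. Confalonieri et al. (2022) proved that these runs have probability zero. This says nothing about how long one has to wait, since a process that stops with probability one can have infinite expected running time. To our knowledge, no bound on the expectation has been given.

The main result of this paper determines the worst-case expectation up to a constant factor in the exponent. Suppose that weakenings are drawn uniformly, and that axioms are selected by either rule of Troquard et al. For ontologies of size $n$ with axioms of size at most $s$, where $s\le n$ is at least a fixed constant, the worst-case expected number of iterations is $2^{\Theta(ns)}$. The upper bound holds for ALC and comes with an exponential tail bound. The lower bound holds for EL⊥, where reasoning is polynomial. The low cost of one step therefore does not carry over to the algorithm.

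The slow behaviour comes from the distribution on weakenings. We show that another distribution with the same support needs only polynomially many iterations in expectation.

We first recall the operators and the algorithm. We then prove the two bounds, present the faster variant, and discuss related work. The appendix computes the covers used in the lower bound.

## Preliminaries

We use the standard semantics of description logics (Baader et al. 2003). ALC concepts are taken in negation normal form, the form on which the refinement operators are defined:
$$C ::= \top \mid \bot \mid A \mid \neg A \mid C\sqcap C \mid C\sqcup C \mid \exists r.C \mid \forall r.C .$$
EL⊥ is the fragment without $\neg$, $\sqcup$ and $\forall$. For a word $\sigma=x_1\cdots x_i$ of role names, $\exists\sigma.C$ abbreviates $\exists x_1.\cdots\exists x_i.C$.

Concepts are syntax trees with leaves $\top,\bot,A,\neg A$, and they are never simplified. The *size* $|C|$ is the number of nodes. (Counting $\neg A$ as two nodes would only change constants.) We write $C|_p$ for the subconcept at position $p$, and $C[p\leftarrow F]$ for the result of replacing it with $F$.

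An *ontology* is a finite set of inclusions $C\sqsubseteq D$ and assertions $D(a)$. In both cases $D$ is the *right-hand side*. Role assertions are left out, since Troquard et al. define no weakening for them. The size of an axiom or ontology is the sum of the sizes of its concepts.

Let $\mathcal T$ be a consistent ontology, called the *reference ontology*. We write $\sqsubseteq_{\mathcal T}$, $\sqsubset_{\mathcal T}$ and $\equiv_{\mathcal T}$ for subsumption, strict subsumption and equivalence with respect to $\mathcal T$. The set $\mathsf{sub}(\mathcal T)$ consists of $\top$, $\bot$ and all subconcepts occurring in $\mathcal T$, where $A$ counts as a subconcept of $\neg A$. It has at most $2|\mathcal T|+2$ elements.

**Definition 1.** The *upward cover* of a concept $C$ is
$$\mathsf{UpCov}(C)=\{D\in\mathsf{sub}(\mathcal T)\mid C\sqsubseteq_{\mathcal T}D,\text{ and no }D'\in\mathsf{sub}(\mathcal T)\text{ has }C\sqsubset_{\mathcal T}D'\sqsubset_{\mathcal T}D\}.$$
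The *downward cover* $\mathsf{DownCov}(C)$ is obtained by reversing all subsumptions.

The next definition is that of Troquard et al., with the recursion unfolded.

**Definition 2.** The *options* for a negated concept name are
$$\mathsf{Opt}(\neg A)=\mathsf{UpCov}(\neg A)\cup\{\mathsf{nnf}(\neg E)\mid E\in\mathsf{DownCov}(A)\}.$$
For every other concept, $\mathsf{Opt}(C)=\mathsf{UpCov}(C)$. The *generalisation operator* is
$$\gamma(C)=\{C[p\leftarrow F]\mid p\text{ a position of }C,\ F\in\mathsf{Opt}(C|_p)\}.$$
The *specialisation operator* $\rho$ is obtained by exchanging the two covers.

The *rank* $\mathsf{rk}(C)$ is the number of $E\in\mathsf{sub}(\mathcal T)$ with $C\sqsubset_{\mathcal T}E$.

**Lemma 3.** For every concept $C$:

1. If $C'\in\gamma(C)$, then $C\sqsubseteq_{\mathcal T}C'$ and $\mathsf{rk}(C')\le\mathsf{rk}(C)$. If $C'\in\rho(C)$, then $C'\sqsubseteq_{\mathcal T}C$.
2. If $C\equiv_{\mathcal T}\top$, then $\top\in\mathsf{UpCov}(C)$. Otherwise $\mathsf{UpCov}(C)$ contains some $E$ with $\mathsf{rk}(E)<\mathsf{rk}(C)$.

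*Proof.* An option subsumes the concept it replaces, and $\sqcap,\sqcup,\exists,\forall$ are monotone. So $C\sqsubseteq_{\mathcal T}C'$, and every strict subsumer of $C'$ is one of $C$. The claim on $\rho$ is dual. The first case of item 2 is immediate. In the second, take $E$ minimal among the strict subsumers of $C$ in $\mathsf{sub}(\mathcal T)$. It lies in the cover, and it counts towards $\mathsf{rk}(C)$ but not towards $\mathsf{rk}(E)$. ∎

In particular every position has an option. Dually, $\rho(C)$ is never empty.

**Example 4.** Different positions can yield the same generalisation. Let $\mathcal T=\{A\sqsubseteq\exists r.\exists r.\top\}$ and $C=\exists r.\exists r.A'$. The three positions of $C$ have the options $\exists r.\exists r.\top$, $\exists r.\top$ and $\top$, respectively. Hence $\gamma(C)=\{\exists r.\exists r.\top\}$. The lower bound will exploit this.

The *weakenings* of $C\sqsubseteq D$ are the axioms $C'\sqsubseteq D'$ with $C'\in\rho(C)$ and $D'\in\gamma(D)$. Those of $D(a)$ are the assertions $D'(a)$ with $D'\in\gamma(D)$.

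> **Algorithm 1** (Troquard et al. 2018)
>
> *Input:* an ontology $O$ and a consistent reference ontology $\mathcal T\subseteq O$, which stays fixed.
>
> While $O$ is inconsistent:
> 1. $\varphi\leftarrow\mathrm{FindBadAxiom}(O)$;
> 2. draw a weakening $\varphi'$ of $\varphi$ at random;
> 3. $O\leftarrow(O\setminus\{\varphi\})\cup\{\varphi'\}$.
>
> Return $O$.

We take the draw in step 2 to be uniform, with fresh randomness each time. The new right-hand side is then uniform on $\gamma(D)$. Let $\tau$ denote the number of iterations.

There are two selection rules. The rule *rand* returns a uniformly random axiom. The rule *mis* returns a member of a minimal inconsistent subset. It will not matter how that member is chosen.

## Complexity

We now determine the worst-case behaviour of $\tau$. The upper bound depends on the reference ontology through the following parameter.

**Definition 5.** The *cover weight* of $\mathcal T$ is $w=\max_C\sum_{F\in\mathsf{Opt}(C)}|F|$, where $C$ ranges over all concepts.

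Each position thus has at most $w$ options, each of size at most $w$. If $|\mathcal T|\le n$ and the axioms of $\mathcal T$ have size at most $s$, then $w\le 2(2n+2)s$.

Theorem 9 gives $\mathbb E[\tau]\le n^3\,2^{O(w)}$. This also bounds the expected size of the output, since an iteration adds at most $2s$ nodes. Theorem 14 gives matching lower bounds. Together they yield the main result.

**Theorem 6.** There is a constant $s_0$ such that the following holds for both selection rules, and for both ALC and EL⊥. For $n\ge s\ge s_0$, consider ontologies of size at most $n$ with axioms of size at most $s$, with a maximal consistent subset as reference ontology. The worst-case expected number of iterations of Algorithm 1 is $2^{\Theta(ns)}$. So is the worst-case expected size of its output.

### Upper bound

We show that a large concept tends to shrink, while a small one has a good chance of losing rank. The first lemma finds many distinct ways to shrink, despite coincidences like the one in Example 4.

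**Lemma 7.** Let $|C|=m$, and let $x$ be an integer with $w<x\le m/2$. Then $\gamma(C)$ contains at least $m/(4x)$ concepts of size at most $m-(x-w)$.

*Proof.* Start with all nodes of $C$ unmarked. While at least $x$ nodes are unmarked, choose a lowest position $p$ whose subtree contains at least $x$ unmarked nodes. Call these nodes the *block* of $p$ and mark them.

A node has at most two children, so a block has between $x$ and $2x-1$ nodes. At least $m-x\ge m/2$ nodes end up marked. Hence at least $m/(4x)$ positions are chosen.

For each chosen $p$, fix $F_p\in\mathsf{Opt}(C|_p)$ and let $C_p=C[p\leftarrow F_p]$. Then $|C_p|\le m-x+w$.

It remains to see that the $C_p$ are distinct. Let $p$ be chosen after $p'$. The subtree at $p'$ is completely marked by then, so it contains neither $p$ nor any node of the block of $p$. The subtree of $C_{p'}$ at $p$ therefore has at least $x>w$ nodes. The subtree of $C_p$ at $p$ is $F_p$, which has at most $w$ nodes. ∎

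Under *mis*, call a concept *finished* if it is $\top$. Under *rand*, call it finished if it is $\mathcal T$-equivalent to $\top$. An axiom is finished if its right-hand side is. Put
$$H=\lceil (w+1)e^{4(w+1)}\rceil,\qquad M=w+2(w+1)(w+H).$$
Define a potential and its truncated increment by
$$V(D)=\begin{cases}0&\text{if $D$ is finished,}\\ |D|+M(1+\mathsf{rk}(D))&\text{otherwise,}\end{cases}$$
$$Y(D,D')=\max\{V(D')-V(D),\,-M\}.$$

**Lemma 8.** Let $D$ be unfinished and let $D'$ be uniform on $\gamma(D)$. Then $|Y(D,D')|\le M$ and $\mathbb E[Y(D,D')]\le -1/w$.

*Proof.* Let $m=|D|$. The rank does not increase, so
$$Y(D,D')\le\max\{|D'|-m,\,-M\}. \tag{1}$$
If $D'=D[p\leftarrow F]$, this is at most $|F|\le w\le M$, which gives the first claim. Summing over positions and options, the positive values of $Y(D,\cdot)$ on $\gamma(D)$ add up to at most $mw$.

We show that the negative values add up to at most $-m(w+1)$. The total is then at most $-m$. Since $\gamma(D)$ has at most $mw$ elements, the lemma follows.

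*Case $m<2(w+H)$.* By Lemma 3, some $E\in\mathsf{UpCov}(D)\subseteq\gamma(D)$ is finished or has smaller rank than $D$. In both cases $V(E)\le w+M\,\mathsf{rk}(D)$. Hence
$$Y(D,E)\le w-M=-2(w+1)(w+H)\le -m(w+1).$$

*Case $m\ge 2(w+H)$.* We have $M\ge H$. By (1), the absolute value of the sum of the negative values is at least
$$\sum_{D'\in\gamma(D),\ |D'|<m}\min\{m-|D'|,H\}\;=\;\sum_{y=1}^{H}\mathbf{card}\{D'\in\gamma(D): |D'|\le m-y\}.$$
Lemma 7 applies with $x=w+y$ for each such $y$. The right-hand side is therefore at least
$$\sum_{y=1}^H\frac{m}{4(w+y)}\ \ge\ \frac m4\ln\frac{w+H+1}{w+1}\ \ge\ m(w+1).\qquad ∎$$

**Theorem 9.** Let $O$ be an inconsistent ALC ontology of size $n$, and let $\mathcal T\subseteq O$ be consistent with cover weight $w$. Put $K=24n^3w^2M^2$, so that $K=n^3\,2^{O(w)}$. Under either selection rule,
$$\mathbb E[\tau]\le K\qquad\text{and}\qquad \Pr[\tau\ge t]\le e^{-t/K}\ \text{ for all integers }t\ge K .$$

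*Proof.* Let $V_i$ be the sum of $V(D)$ over the right-hand sides of all axioms present after $i$ iterations. There are never more than $n$ axioms, and ranks are at most $2n+2$. So
$$V_0\le n+nM(2n+3)\le 6n^2M.$$

Let $Y_i=Y(D,D')$ if iteration $i$ replaces an unfinished right-hand side $D$ with $D'$. Let $Y_i=0$ otherwise, and also when $i>\tau$.

Under *mis*, a finished axiom is a tautology and is never selected. Under *rand*, a finished axiom stays finished when weakened. If the new axiom coincides with one already present, the sum only gets smaller. Hence $V_i-V_{i-1}\le Y_i$ for $i\le\tau$, and
$$S_t:=V_0+Y_1+\dots+Y_t\ \ge\ 0\qquad\text{for all }t.$$

If all axioms are finished, they all follow from $\mathcal T$, and the ontology is consistent. Each iteration therefore selects an unfinished axiom with probability at least $1/n$. Put $\delta=1/(nw)$. The event $\{\tau\ge i\}$ is determined by the first $i-1$ iterations. On this event, by Lemma 8, the expectation of $Y_i$ given those iterations is at most $-\delta$. Thus
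$$0\le\mathbb E[S_t]\le V_0-\delta\sum_{i=1}^t\Pr[\tau\ge i].$$
Letting $t\to\infty$ gives $\mathbb E[\tau]\le V_0/\delta\le K$.

For the tail we use Hoeffding's lemma (Hoeffding 1963): if $|Y|\le M$, then $\mathbb E[e^{\lambda Y}]\le \exp(\lambda\mathbb E[Y]+\lambda^2M^2/2)$. Take $\lambda=\delta/M^2$ and $\beta=\delta^2/(2M^2)$. Conditioning on the first $t-1$ iterations gives
$$\mathbb E\big[\mathbf 1_{\tau\ge t}\,e^{\lambda S_t}\big]\le e^{-\beta}\,\mathbb E\big[\mathbf 1_{\tau\ge t-1}\,e^{\lambda S_{t-1}}\big].$$
Since $S_t\ge0$, it follows that $\Pr[\tau\ge t]\le e^{\lambda V_0-\beta t}$. For $t\ge K\ge 4V_0/\delta$ we have $\lambda V_0\le\beta t/2$. Finally, $\beta/2=1/(4n^2w^2M^2)\ge 1/K$. ∎

In particular, the expected number of iterations is polynomial whenever $w=O(\log n)$.

### Lower bound

We construct a concept $P$ with very many generalisations that contain three copies of $P$. Once such a generalisation has been chosen, only a constant number of further generalisations disturb the structure around the copies. The copies then multiply for many generations before they are removed.

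**Definition 10.** Let $k\ge25$ and $q\ge1$. Take concept names $A,Z$ and role names $r,u_1,\dots,u_q,c_1,c_2,c_3$. Put $\Sigma=\{r,u_1,\dots,u_q\}$ and
$$P=\exists r^k.A,\qquad B[X_1,X_2,X_3]=\exists c_1.X_1\sqcap(\exists c_2.X_2\sqcap\exists c_3.X_3),\qquad B=B[P,P,P].$$
The TBox $\mathcal T_{k,q}$ consists of the following axioms, for all $x\in\Sigma$ and $1\le j\le q$:
$$A\sqsubseteq\exists x.A,\qquad \exists x.A\sqsubseteq A,\qquad A\sqsubseteq\exists u_j.B,\qquad Z\sqsubseteq A,\qquad Z\sqsubseteq B,$$
$$\exists r^k.A\sqsubseteq\exists r^k.\top,\qquad \exists u_j^k.B\sqsubseteq\exists u_j^k.\top .$$
Let $O_{k,q}=\mathcal T_{k,q}\cup\{(\bot\sqcap P)(a)\}$.

The axioms in the last line are tautologies, whose purpose is to contribute subconcepts. The assertion is inconsistent by itself, which will make the bound independent of the selection rule. Every axiom has size at most $5k+9\le6k$, and
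$$|O_{k,q}|=q(8k+25)+6k+22\le16qk.$$
For the rest of this section, $\mathcal T=\mathcal T_{k,q}$.

**Lemma 11.** The following hold.

1. **Expansion.** For $0\le h\le k$, $\mathsf{UpCov}(\exists r^h.A)$ contains the $qk$ concepts $\exists u_j^i.B$ with $1\le i\le k$ and $1\le j\le q$. Its other members are among $\exists r^i.A$ $(0\le i\le k)$, $\exists u_j.A$ $(1\le j\le q)$ and $\exists r^k.\top$.
2. **Branching.** If $B\sqsubseteq_{\mathcal T}C$, then $\mathsf{UpCov}(C)$ has at most six members.
3. **Chains.** Let $B'=B[X_1,X_2,X_3]$ with $P\sqsubseteq_{\mathcal T}X_\ell$ for each $\ell$. For $1\le h,i\le k$ and $1\le j\le q$,
$$\mathsf{UpCov}(\exists u_j^i.B')\subseteq\{\exists u_j^i.B,\ \exists u_j^i.\top\},\qquad \mathsf{UpCov}(\exists r^h.\exists u_j^i.B')\subseteq\{\exists r^h.\top\}.$$
4. **Bottom.** $Z$ is satisfiable with respect to $\mathcal T$, and $\mathsf{UpCov}(C)=\{\bot,Z\}$ for every unsatisfiable $C$.

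*Proof.* The covers are computed in the appendix. ∎

In particular, $\mathcal T$ is the unique maximal consistent subset of $O_{k,q}$.

To make disjoint subconcepts evolve independently, we pass to continuous time. The *refinement process* jumps from a concept $C$ to each *target* $C'\in\gamma(C)\setminus\{C\}$ at rate 1. Its successive states are distributed like a sequence of uniform generalisations with consecutive repetitions removed. After $i$ jumps from $C$, the total rate is at most $w(|C|+iw)$. The reciprocals of these bounds have a divergent sum, so almost surely only finitely many jumps occur in finite time.

Let $\mathcal K[\cdot,\dots,\cdot]$ be a concept with holes at some of its leaves. A target of $\mathcal K[X_1,\dots,X_m]$ is *inner* if it results from replacing one $X_\ell$ with a member of $\gamma(X_\ell)\setminus\{X_\ell\}$. Otherwise it is *outer*. Every outer target comes from a position of $\mathcal K$ that is not a hole.

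**Lemma 12.** Suppose that $\mathcal K[X_1,\dots,X_m]$ has at most $b$ outer targets whenever $P\sqsubseteq_{\mathcal T}X_\ell$ for all $\ell$. Then the refinement process from $\mathcal K[P,\dots,P]$ can be realised so that it equals $\mathcal K[X_1(t),\dots,X_m(t)]$ for all $t<\xi$, where:

- the $X_\ell(\cdot)$ are independent refinement processes from $P$;
- $\xi$ is exponential with rate $b$ and independent of them.

If there are always exactly $b$ outer targets, then at time $\xi$ the process jumps to one of them, selected by an independent uniform index.

*Proof.* The options at a position depend only on the subconcept there. Also, distinct pairs $(\ell,X')$ with $X'\in\gamma(X_\ell)\setminus\{X_\ell\}$ give distinct targets. Running independent processes in the holes therefore gives each inner target rate 1. By Lemma 3, all states of these processes subsume $P$.

Add an independent Poisson process of rate $b$. At each of its points, draw a uniform index in $\{1,\dots,b\}$, and jump to the outer target with that index if there is one. Each outer target then has rate 1. After the first such jump, continue as a refinement process. Let $\xi$ be the first Poisson point. ∎

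**Lemma 13.** Let $0<\alpha\le1/12$ and $k\ge12/\alpha$. Put $\theta=\alpha/99$ and $\Delta=3/(\alpha qk^2)$. Let $X(\cdot)$ be the refinement process from $P$. For every integer $g\ge0$ with $g\Delta\le\theta$,
$$\Pr\big[\,|X(t)|\ge2^g\text{ for all }t\in[g\Delta,\theta]\,\big]\ \ge\ 1-2\alpha .$$

*Proof.* Let $p_g$ be the probability that the event fails. Then $p_0=0$. We show that $p_{g+1}\le\alpha+3p_g^2$ whenever $(g+1)\Delta\le\theta$. The lemma follows by induction, because $\alpha+12\alpha^2\le2\alpha$.

*The first jump.* By Lemma 11.1, the targets of $P$ include the $(k+1)qk$ distinct concepts
$$\exists r^h.\exists u_j^i.B\qquad(0\le h\le k,\ 1\le i\le k,\ 1\le j\le q).$$
Call these *productive*. Every other target is of the form $\exists r^i.A$ with $0\le i\le 2k$, or $\exists r^h.\exists u_j.A$, or $\exists r^{h+k}.\top$. There are at most $(k+1)(q+3)\le4(k+1)q$ of those. The first jump is thus unproductive with probability at most $4/k\le\alpha/3$.

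The time $t_1$ of this jump has mean at most $1/(qk^2)$. By Markov's inequality, $\Pr[t_1>\Delta]\le\alpha/3$.

*After a productive jump.* The state is now $\mathcal K[P,P,P]$, where $\mathcal K=\exists r^h.\exists u_j^i.B[\cdot,\cdot,\cdot]$. Fill the holes with arbitrary subsumers of $P$, and count the outer targets.

- By Lemma 11.3, all $h$ positions of the $r$-chain together yield only $\exists r^h.\top$.
- By the same item, all $i$ positions of the $u_j$-chain together yield only $\exists r^h.\exists u_j^i.B$ and $\exists r^h.\exists u_j^i.\top$.
- Each of the five remaining positions carries a subsumer of $B$. By Lemma 11.2, it yields at most six targets.

Lemma 12 therefore applies with $b=33$, with time measured from $t_1$. We have $\Pr[\xi\le\theta]\le33\theta=\alpha/3$. The three processes in the holes are independent, so the probability that at least two of them fail the event for $g$ is at most $3p_g^2$.

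Suppose that none of these four failures occurs, and let $t\in[(g+1)\Delta,\theta]$. Then $t-t_1\in[g\Delta,\theta]$ and $t-t_1<\xi$. So $X(t)$ has two disjoint subconcepts of size at least $2^g$, and $|X(t)|\ge2^{g+1}$. ∎

**Theorem 14.** For every $\varepsilon>0$ there are $c,\eta>0$ and $s_0$ with the following property. For all $n\ge s\ge s_0$, there is an inconsistent EL⊥ ontology of size at most $n$, with axioms of size at most $s$, that has a unique maximal consistent subset. With this subset as reference ontology:

1. under any selection rule, $\Pr[\tau\ge2^{cns}]\ge1-\varepsilon$;
2. under *mis* or *rand*, the output has size at least $2^{cns}$ with probability at least $\eta$.

*Proof.* Put $\alpha=\min\{\varepsilon/3,1/12\}$, $k=\lfloor s/16\rfloor$ and $q=\lfloor n/s\rfloor$. Take $s_0$ large enough that $k\ge12/\alpha$. Then $O_{k,q}$ meets the size bounds, and $qk^2\ge ns/2048$. With $\theta$ and $\Delta$ as in Lemma 13, let
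$$G=\Big\lfloor\frac{\theta}{2\Delta}\Big\rfloor=\Big\lfloor\frac{\alpha^2qk^2}{594}\Big\rfloor\ \ge\ 2cns-1,\qquad\text{where }c=\alpha^2/2^{22}.$$

The current ontology always contains exactly one assertion. Its successive concepts $D_0=\bot\sqcap P,\,D_1,D_2,\dots$ form a sequence of uniform generalisations. We may draw this sequence in advance and reveal the next term whenever the assertion is selected. The algorithm cannot stop while the current term has the form $\bot\sqcap X$.

Consider the corresponding refinement process. By Lemma 11.4, $\bot\sqcap X$ has exactly three outer targets for the context $\bot\sqcap[\cdot]$, namely $\bot$, $Z$ and $Z\sqcap X$. By Lemma 12, the process equals $\bot\sqcap X(t)$ until an independent time $\xi$ of rate 3. Let $\mathcal E$ be the event that $|X(t)|\ge2^G$ throughout $[\theta/2,\theta]$. By Lemma 13, $\Pr[\mathcal E]\ge1-2\alpha$.

*Item 1.* We have $\Pr[\xi\le\theta]\le3\theta\le\alpha$. With probability at least $1-3\alpha\ge1-\varepsilon$, the sequence therefore reaches size $2^G$ through terms of the form $\bot\sqcap X$. It starts at size at most $s$ and gains at most $s$ nodes per step. Hence $\tau\ge2^G/s-1$. Since $ns\ge s^2$, this is at least $2^{cns}$ when $s_0$ is large enough.

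*Item 2.* Consider the event that $\mathcal E$ holds, $\xi\in[\theta/2,\theta]$, and the jump at time $\xi$ leads to $Z\sqcap X(\xi)$. By independence, its probability is at least
$$\eta=\tfrac13(1-2\alpha)\big(e^{-3\theta/2}-e^{-3\theta}\big)>0.$$
By Theorem 9 the algorithm stops almost surely, so on this event it reaches that term. At that point all inclusions of the current ontology follow from $\mathcal T$, by Lemma 3. Moreover, $Z$ is satisfiable with respect to $\mathcal T$, and $Z\sqsubseteq_{\mathcal T}P\sqsubseteq_{\mathcal T}X(\xi)$. The current ontology is thus consistent and is returned. Its size is at least $2^G\ge2^{cns}$. ∎

For $s=n$ we have $q=1$. The bound $2^{\Omega(n^2)}$ therefore needs only two concept names and five role names.

## Repairing Ontologies Faster

Theorem 14.2 shows that no implementation can be fast if it writes out repairs with the same distribution as Algorithm 1. We therefore change the distribution while keeping its support.

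> **Algorithm 2.** Proceed as in Algorithm 1, but toss a fair coin to choose the new right-hand side $D'$. On heads, draw it uniformly from $\mathsf{UpCov}(D)$. On tails, draw it uniformly from $\gamma(D)$.

**Theorem 15.** With the same selection rule, Algorithms 1 and 2 have the same possible outputs. On an ALC ontology of size $n$, Algorithm 2 makes $O(n^3)$ iterations in expectation under *mis*, and $O(n^4)$ under *rand*. On EL⊥ ontologies it runs in expected polynomial time, provided that the selection rule runs in polynomial time.

*Proof.* Since $\mathsf{UpCov}(D)\subseteq\gamma(D)$, the same steps have positive probability in both algorithms.

Let $N=2n+2$, and let $U$ be the sum of $1+\mathsf{rk}(D)$ over the right-hand sides of the unfinished axioms. Initially $U\le n(N+1)$. Ranks do not increase, and finished axioms remain finished, as in the proof of Theorem 9. So $U$ never increases, and the ontology is consistent once $U=0$.

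By Lemma 3.2, weakening an unfinished axiom decreases $U$ with probability at least $1/(2N)$. Thus $\tau$ is stochastically dominated by a sum of $n(N+1)$ independent geometric variables. Each has mean $2N$ under *mis* and $2nN$ under *rand*. This gives the stated expectations. It also shows that every fixed moment of $\tau$ is polynomial in $n$.

The current ontology always has size at most $n+2n\tau$. In EL⊥, subsumption and consistency are decidable in polynomial time (Baader, Brandt, and Lutz 2005), so covers and refinements can be listed in polynomial time. The total cost is polynomial in $n$ and $\tau$, and hence polynomial in expectation. ∎

## Related Work

The operators and Algorithm 1 are due to Troquard et al. (2018). They exhibited infinite refinement chains, and argued for termination from the fact that a tautology is always reachable. Confalonieri et al. (2022) gave a probabilistic proof of almost-certain termination for ALC, which is the closest earlier result. The idea that steps at the root make irreversible progress through $\mathsf{sub}(\mathcal T)$ comes from these termination arguments. Theorem 9 adds control over the size of the concepts, and this is what yields a finite expectation and a tail bound. Extensions of the operators to SROIQ are studied by Confalonieri et al. (2020) and by Bernard, Kutz, and Troquard (2023).

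Baader et al. (2018) noted that the original algorithm lacked a termination proof. They proved an exponential bound on the number of iterations of their own *gentle repair* algorithms. Each of their iterations must destroy a justification. A step of Algorithm 1 need not do so, and their bound does not apply to it.

In probabilistic rewriting, finite expected running time is called positive almost-sure termination (Bournez and Garnier 2005; Avanzini, Dal Lago, and Yamada 2018). Deriving expectation and tail bounds from a drift inequality is classical (Foster 1953; Hajek 1982), and the partition of a tree into blocks in Lemma 7 is folklore. Random removal of subtrees, without regrowth, goes back to Meir and Moon (1970). The recursion in Lemma 13 is of the kind used to find complete binary subtrees in branching processes (Pakes and Dekking 1991).

## Conclusions

With uniform draws and either original selection rule, repair by axiom weakening has a finite expected number of iterations and an exponential tail. The worst-case expectation is $2^{\Theta(n^2)}$, and it is $2^{\Theta(n)}$ when axiom size is bounded by a sufficiently large constant. Both orders are attained in EL⊥. Giving the cover of the whole right-hand side a constant share of the probability makes the expectation polynomial and excludes no repair.

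Two questions remain. Algorithm 2 changes how likely each repair is, and we have not measured its effect on the information that repairs preserve. Our bounds also concern the original operators, so the SROIQ operators, and variants that simplify concepts between steps, need their own analysis.

## References

Avanzini, M.; Dal Lago, U.; and Yamada, A. 2018. On probabilistic term rewriting. arXiv:1802.09774.

Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the EL envelope. In *Proc. IJCAI*.

Baader, F.; Calvanese, D.; McGuinness, D.; Nardi, D.; and Patel-Schneider, P., eds. 2003. *The Description Logic Handbook*. Cambridge University Press.

Baader, F.; Kriegel, F.; Nuradiansyah, A.; and Peñaloza, R. 2018. Repairing description logic ontologies by weakening axioms. arXiv:1808.00248.

Bernard, R.; Kutz, O.; and Troquard, N. 2023. Making axiom weakening work in SROIQ. In *Proc. DL*.

Bournez, O., and Garnier, F. 2005. Proving positive almost-sure termination. In *Proc. RTA*.

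Confalonieri, R.; Galliani, P.; Kutz, O.; Porello, D.; Righetti, G.; and Troquard, N. 2020. Towards even more irresistible axiom weakening. In *Proc. DL*, CEUR-WS 2663.

Confalonieri, R.; Galliani, P.; Kutz, O.; Porello, D.; Righetti, G.; and Troquard, N. 2022. Almost certain termination for ALC weakening. In *Proc. EPIA*, LNCS 13566, 663–675.

Foster, F. G. 1953. On the stochastic matrices associated with certain queuing processes. *Annals of Mathematical Statistics* 24.

Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Meir, A., and Moon, J. W. 1970. Cutting down random trees. *Journal of the Australian Mathematical Society* 11.

Pakes, A. G., and Dekking, F. M. 1991. On family trees and subtrees of simple branching processes. *Journal of Theoretical Probability* 4.

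Troquard, N.; Confalonieri, R.; Galliani, P.; Peñaloza, R.; Porello, D.; and Kutz, O. 2018. Repairing ontologies via axiom weakening. In *Proc. AAAI*. arXiv:1711.03430.

## Appendix

**Proof of Lemma 11.** The members of $\mathsf{sub}(\mathcal T)$ are of five kinds:

- (a) $\bot$ and $Z$;
- (b) $\exists r^i.A$ for $0\le i\le k$, and the concepts $\exists u_j.A$;
- (c) $\exists u_j^i.B$ for $1\le i\le k$;
- (d) $\exists x^i.\top$ for $x\in\Sigma$ and $0\le i\le k$, which includes $\top$;
- (e) $B$, $\exists c_2.P\sqcap\exists c_3.P$, and the three concepts $\exists c_\ell.P$.

The axioms make every concept of kind (b) equivalent to $A$. By induction on $i$, every concept of kind (c) or (d) subsumes $A$. Every concept of kind (e) subsumes $B$.

One interpretation $\mathcal I$ witnesses all the non-subsumptions we need. Its elements are $d$, $d_Z$, and $e_\sigma,f_\sigma$ for $\sigma\in\Sigma^*$. Write $e$ for the element $e_\sigma$ with $\sigma$ empty. Put $A^{\mathcal I}=\{d,d_Z\}$ and $Z^{\mathcal I}=\{d_Z\}$. The edges are:

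- for each $x\in\Sigma$, the $x$-edges $d\to d$, $d_Z\to d$, $e_{x\sigma}\to e_\sigma$ and $f_{x\sigma}\to f_\sigma$;
- for each $j$, the $u_j$-edges $d\to e$ and $d_Z\to e$;
- for each $\ell$, the $c_\ell$-edges $e\to d$ and $d_Z\to d$.

For every $x\in\Sigma$ we have $(\exists x.A)^{\mathcal I}=A^{\mathcal I}$. Also $B^{\mathcal I}=\{e,d_Z\}$. Hence $\mathcal I$ is a model of $\mathcal T$. Among the members of $\mathsf{sub}(\mathcal T)$:

- $d$ satisfies exactly those of kinds (b), (c) and (d);
- $e$ satisfies exactly $\top$ and those of kind (e);
- $f_\sigma$ satisfies exactly the $\exists\pi.\top$ with $\pi$ a prefix of $\sigma$;
- $e_\sigma$, for nonempty $\sigma$, satisfies the same members as $f_\sigma$, together with $\exists\sigma.B$ if that is a member.

*Item 1.* Equivalent concepts have the same cover, so it suffices to consider $A$. By the element $d$, the subsumers of $A$ in $\mathsf{sub}(\mathcal T)$ are exactly those of kinds (b), (c) and (d). By the elements $e_\sigma$ and $f_\sigma$, the strict ones are exactly those of kinds (c) and (d). The same elements show that a concept of kind (c) subsumes no other concept of kind (c) or (d). Every concept of kind (c) is therefore in the cover.

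All concepts of kind (d) other than $\exists r^k.\top$ are excluded, because
$$A\sqsubset_{\mathcal T}\exists u_j^i.B\sqsubset_{\mathcal T}\exists u_j^i.\top\quad(1\le i\le k),\qquad A\sqsubset_{\mathcal T}\exists r^k.\top\sqsubset_{\mathcal T}\exists r^i.\top\quad(0\le i<k).$$

*Item 2.* The element $e$ satisfies $C$, and hence every member of its cover. It satisfies only six members of $\mathsf{sub}(\mathcal T)$.

*Item 3.* In the first case let $\sigma=\pi=u_j^i$. In the second, let $\sigma=r^hu_j^i$ and $\pi=r^h$. Put $C=\exists\sigma.B'$.

Since $B\sqsubseteq_{\mathcal T}B'$, the element $e_\sigma$ satisfies $C$. A subsumer of $C$ in $\mathsf{sub}(\mathcal T)$ is thus either $\exists\pi'.\top$ for a prefix $\pi'$ of $\pi$, or $\exists\sigma.B$. The latter belongs to $\mathsf{sub}(\mathcal T)$ only in the first case.

If $\pi'$ is a proper prefix of $\pi$, then
$$C\sqsubset_{\mathcal T}\exists\pi.\top\sqsubset_{\mathcal T}\exists\pi'.\top .$$
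The first subsumption is strict because no $c_1$-edge is reachable from $f_\pi$. The second is strict because of $f_{\pi'}$. So $\exists\pi'.\top$ is not in the cover of $C$.

*Item 4.* The element $d_Z$ satisfies $Z$. Every $D$ of kinds (b) to (e) subsumes $A$ or $B$, and therefore subsumes $Z$. The subsumption is strict, since $d$ or $e$ satisfies $D$. For unsatisfiable $C$ we thus have $C\sqsubset_{\mathcal T}Z\sqsubset_{\mathcal T}D$, which excludes $D$ from the cover. No member of $\mathsf{sub}(\mathcal T)$ lies strictly between $C$ and $\bot$, or strictly between $C$ and $Z$. The cover is therefore $\{\bot,Z\}$. ∎
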